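\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\begin{document}

\title{On the computational cost of an unknown design\\ in random coefficient models}
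\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a linear random coefficient model with an unknown covariate distribution can be estimated, in sliced Wasserstein distance, in time polynomial in the dimension and the inverse accuracy. The coefficients are bounded and their law is otherwise arbitrary. If the direction of the covariates has a density bounded above and below by constants, we give a polynomial-time algorithm. It estimates the one-dimensional projections of the coefficient law and, for finite mixtures, the law itself. If the density is only bounded below, polynomially many observations still suffice, but no polynomial-time algorithm exists under the learning with errors assumption. This remains so when 99\% of the covariates are uniform on the sphere and every observation obeys the model.
\end{abstract}

\section{Introduction}\label{sec:intro}

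In the linear random coefficient model (RCM), a response is generated as
\begin{align}\label{eq:model}
Y=\ip{\beta}{X},
\end{align}
where $\beta$ and $X$ are independent random vectors in $\R^d$, $d\ge2$. One observes $n$ independent copies of $(X,Y)$ and wants to learn the law $\mu$ of $\beta$. The law of $X$, called the design, is unknown.

The nonparametric study of \eqref{eq:model} goes back to \citet{BH92} and \citet{BM94}. Rates of convergence in fixed dimension were obtained by \citet{HKM10}, \citet{HM20} and \citet{GG22}, among others. Grid-based methods such as that of \citet{Fox11} have a cost exponential in $d$. \citet{LYH25} set out to remove this cost. In their basic setting $\beta$ is bounded, $X/\|X\|$ has an unknown density bounded below by a constant $\tau_0$, and the loss is the sliced Wasserstein (SW) distance. Each iteration of their algorithm takes time polynomial in $d$. However, their statistical guarantee concerns global minimizers of a nonconvex criterion, and their rate $n^{-1/(2d-1)}$ for $d\ge6$ calls for exponentially many observations. This leaves open whether accuracy $\epsilon$ can be reached in time polynomial in $d$ and $1/\epsilon$.

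When $\mu$ has $K$ atoms, \eqref{eq:model} is a mixture of linear regressions. The dependence of the running time on $K$ was lowered from exponential \citep{LL18} to subexponential \citep{CLS20} and then to quasi-polynomial \citep{DK20}. \citet{DK25} obtained polynomial time when the response carries Gaussian noise of constant size, and \citet{CQW27} did so at every noise level. All these results are for Gaussian covariates. Moment estimates based on Gaussian identities can acquire a constant bias when the design density is changed by a bounded factor, and such a factor cannot in general be estimated from polynomially many observations.

This paper answers the question above. Write $f$ for the density of $\pm X/\|X\|$, with a random sign, relative to the uniform law on the sphere. For bounded $\beta$ we prove the following.
\begin{itemize}
\item[(i)] Suppose $\tau_0\le f\le\tau_1$, and put $\kappa=\tau_1/\tau_0$. The projections of $\mu$ can be estimated to SW accuracy $\epsilon$ with $(d/\epsilon)^{O(\log 2\kappa)}$ observations and arithmetic operations (Theorem~\ref{thm:upper}). The algorithm does not know $f$, and neither $f$ nor $\mu$ needs to be smooth.
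\item[(ii)] Suppose only that $f\ge\tau_0$, for any fixed $\tau_0<1$. Polynomially many observations suffice (Proposition~\ref{prop:info}). Yet no polynomial-time estimator exists if the learning with errors (LWE) problem is hard (Theorem~\ref{thm:lower}).
\item[(iii)] Under the conditions in (i), a law with at most $K$ atoms can be estimated in the Wasserstein distance on $\R^d$ at cost $(dK/\epsilon)^{O(\log 2\kappa)}$, without conditions on its separation or weights (Theorem~\ref{thm:mixture}).
\end{itemize}
Thus, assuming LWE is hard, the answer is negative under the assumptions of \citet{LYH25}. It becomes positive when the design density is also bounded above by a constant. The condition $f\ge\tau_0$ says that uniform covariates have been mixed with further, correctly labeled, observations. It is a semi-random model in the sense of \citet{BS95}. Efficient algorithms withstand such additions in matrix completion \citep{CG18} and sparse recovery \citep{KLLST23}, whereas here the additions destroy tractability.

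Our algorithm stores high-order tensors through nested subspaces, that is, as tensor trains \citep{Ose11}. This device was used for mixtures by \citet{LiuLi22}, \citet{DK25} and \citet{DD26}, and for quantum states by \citet{Bak24}. With an unknown design the tensors must be estimated by regression, so approximation errors feed into the next stage. The main new step, Proposition~\ref{prop:tangent}, limits the loss to a constant factor each time the order doubles. The lower bound uses the duality between LWE samples and short vectors familiar from lattice cryptography \citep{Reg09,GPV08}. It also uses the idea of \citet{BRST21} of hiding periodic structure in a continuous distribution. What is new is an RCM in which the hidden part of the design cancels the signal carried by the uniform part.

\vspace{0.2cm}
\noindent{\bf Paper organization.} Section~\ref{sec:method} develops the method and Section~\ref{sec:algorithm} gives the algorithms. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:mixture} treats finite mixtures. All proofs are in the Appendix.

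\vspace{0.2cm}
\noindent{\bf Notation.} We write $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$ and $\gamma$ for the standard Gaussian measure on $\R^d$. The image of $\mu$ under $b\mapsto\ip bv$ is $\mu^v$. The $p$-Wasserstein distance is $W_p$, and $SW_2^2(\mu,\lambda)=\int W_2^2(\mu^v,\lambda^v)\dd\sigma(v)$. Let $\cH=L^2(\gamma;\mathbb C)$ and identify $\cH^{\otimes l}$ with $L^2(\gamma^{l};\mathbb C)$. The identity on this space is $I_l$, or $I$ when $l$ is clear. Euclidean and Hilbert norms are written $\|\cdot\|$, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Method}\label{sec:method}

Suppose $\|\beta\|\le R$. A \emph{sliced estimator} is a randomized algorithm that takes the data and a direction $v$ and returns a finitely supported probability measure $\hat\mu^v$ on $\R$. It has \emph{accuracy} $\epsilon$ if
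\begin{align}\label{eq:accuracy}
\E\int W_2^2(\hat\mu^v,\mu^v)\dd\sigma(v)\le\epsilon^2R^2 .
\end{align}
A particle estimator $\hat\mu$ on $\R^d$ gives a sliced estimator, and the left side of \eqref{eq:accuracy} is then $\E\,SW_2^2(\hat\mu,\mu)$. The point mass at zero has accuracy $d^{-1/2}$, so the range of interest is $\epsilon<d^{-1/2}$. By scaling we take $R=1$, except in the proof of the lower bound.

We first turn one observation into many factors. Multiply $(X,Y)/\|X\|$ by an independent random sign and an independent $\chi_d$ variable, and call the result $(X^*,Y^*)$. Then $Y^*=\ip\beta{X^*}$, and $X^*$ has density $f(x/\|x\|)$ relative to $\gamma$. To \emph{split} a vector $x$ into $l$ parts, draw independent $\xi_1,\dots,\xi_l\sim\gamma$ with average $\bar\xi$, and set
\[
G=(G_1,\dots,G_l),\qquad G_j=x/\sqrt l+\xi_j-\bar\xi .
\]
If $x\sim\gamma$ then $G\sim\gamma^l$, and in every case $x=l^{-1/2}\sum_jG_j$. Hence, if $\tau_0\le f\le\tau_1$,
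\begin{align}\label{eq:ratio}
\text{the split of $X^*$ has a density between $\tau_0$ and $\tau_1$ relative to $\gamma^l$.}
\end{align}
Fix $h\in(0,1]$ and let $\phi_b(g)=e^{\ii h\ip bg}$. This is a unit vector in $\cH$, and $\ip{\phi_b}{\phi_{b'}}=e^{-h^2\|b-b'\|^2/2}$. For the split $G$ of $X^*$,
\begin{align}\label{eq:regression}
\E\big[e^{\ii h\sqrt l\,Y^*}\,\big|\,G\big]=T_l(G),\qquad\text{where }~T_l=\int\phi_b^{\otimes l}\dd\mu(b).
\end{align}
So the characteristic function of $\mu$ is both a regression function and a symmetric tensor. Regression is insensitive to the design, up to the factor $\kappa$, provided the features nearly span $T_l$. The task is to find a small set of such features.

Let $\cE\subset\cH$ be the polynomials of degree less than $r$. A \emph{chain} of length $L$ and width $D$ is a sequence of subspaces
\[
\cV_0=\mathbb C,\qquad \cV_l\subset\cV_{l-1}\otimes\cE,\qquad\dim\cV_l\le D\qquad(1\le l\le L).
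\]
Let $P_l$ be the orthogonal projection of $\cH^{\otimes l}$ onto $\cV_l$, and let $Q_l=I_l-P_l$. The \emph{defect} $\delta\ge0$ of the chain is defined by
\[
\delta^2=\iint\big|\ip{Q_L\phi_b^{\otimes L}}{\phi_{b'}^{\otimes L}}\big|^2\dd\mu(b)\dd\mu(b').
\]
Let $\cN_l$ be the orthogonal complement of $\cV_l$ in $\cV_{l-1}\otimes\cE$. The \emph{enlargement} of the chain is the orthogonal sum
\begin{align}\label{eq:enlarge}
\cW=\cV_L\oplus\bigoplus_{l=1}^L\big(\cN_l\otimes\cV_{L-l}\big)\subset\cE^{\otimes L}.
\end{align}

\begin{proposition}\label{prop:tangent}
For every probability measure $\mu$ on the unit ball and every chain of length $L$,
\[
\text{\rm(i)}~~\delta\le\|(Q_L\otimes I_L)T_{2L}\|,\qquad\qquad
\text{\rm(ii)}~~\operatorname{dist}(T_{4L},\cW^{\otimes4})^2\le4\delta^2+4Lh^{2r}.
\]
\end{proposition}

\begin{remark}
A chain that fits $T_{2L}$ therefore supplies features that fit $T_{4L}$, and the factor multiplying $\delta^2$ does not depend on $L$. For the smaller space $\cV_L^{\otimes4}$, the Cauchy--Schwarz inequality bounds the distance only by $2\sqrt\delta$. Losing a square root, or even a factor $L$, at every doubling would not give a polynomial bound. The space $\cW$ is modeled on the tangent spaces of tensor-train manifolds \citep{HRS12}. Part (ii) relies on the positivity of $\mu$ and the symmetry of $T_{4L}$.
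\end{remark}

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:cf} estimates the characteristic function at one scale $t$ by repeatedly doubling the length of a chain. Its regression step is an online version of the GLM-tron of \citet{KKKS11}, which lets us work with second moments of the features only. Below, $\operatorname{clip}(z)=z/\max\{1,|z|\}$ for $z\in\mathbb C$.

\begin{algorithm}[Doubling]\label{alg:cf}
The inputs are $\kappa\ge1$, a power of two $\ell\ge4$, and $0<t\le\ell^{1/4}$. Set
\[
h=t/\sqrt\ell,\qquad r=2\lceil\log_2(8\kappa)\rceil+4,\qquad D=\{\ell(d+1)\}^r,\qquad m=\ell^4D^{13}.
\]
Start from $L=1$ and $\cV_1=\cE$, and repeat the following.
\begin{enumerate}
\item \emph{Enlarge.} Form an orthonormal basis $u=(u_1,\dots,u_p)$ of $\cW^{\otimes4}$ from \eqref{eq:enlarge}.
\item \emph{Regress.} Take $m$ fresh observations. Let $G^{(i)}$ be the split of $X_i^*$ into $4L$ parts, and let $y_i=e^{\ii h\sqrt{4L}\,Y_i^*}$. Starting from $w_1=0\in\mathbb C^p$, set for $i\le m$
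\[
g_i=\operatorname{clip}(w_i^\top u),\qquad
w_{i+1}=w_i-(pm)^{-1/2}\{g_i(G^{(i)})-y_i\}\,\overline{u(G^{(i)})}.
\]
Put $\hat g=m^{-1}\sum_ig_i$. If $4L=\ell$, return $\hat g$.
\item \emph{Project.} Let $\hat w$ be the average of $\hat g(G)\overline{u(G)}$ over $m$ simulated draws $G\sim\gamma^{4L}$. Put $\hat T=\hat w^\top u/\max\{1,\|\hat w\|\}$.
\item \emph{Compress.} Build a new chain from $\cV_0'=\mathbb C$. For $l=1,\dots,2L$, view $(P'_{l-1}\otimes I)\hat T$ as a matrix whose rows correspond to $\cV'_{l-1}\otimes\cE$ and whose columns correspond to $\cE^{\otimes(4L-l)}$. Let $\cV'_l$ be the span of its $D$ leading left singular vectors, or of all of them if there are fewer. Replace the old chain by the new one, and $L$ by $2L$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:sliced} combines several scales into a sliced estimator.

\begin{algorithm}[Sliced estimation]\label{alg:sliced}
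The inputs are $\kappa$, $\epsilon$ and a direction $v$. Let $M=\lceil C_0\epsilon^{-4}\rceil$ for a large absolute constant $C_0$, and let $\ell$ be the least power of two with $\ell\ge M^4$.
\begin{enumerate}
\item For $j=1,\dots,M$, run Algorithm~\ref{alg:cf} with $t=\pi j/(4\sqrt d)$ to obtain $\hat g_j$.
\item Draw $\varrho\sim\chi_d$ conditioned on $\sqrt d/2\le\varrho\le2\sqrt d$. Let $G$ be the split of $\varrho v$ into $\ell$ parts, and put $a=\pi\varrho/(4\sqrt d)$.
\item Among probability measures $\lambda$ on $M^{-1}\Z\cap[-1,1]$, return one that minimizes, to within $1/M$, the convex quadratic
\[
\sum_{j=1}^Mj^{-2}\Big|\hat g_j(G)-\int e^{\ii jay}\dd\lambda(y)\Big|^2 .
\]
\end{enumerate}
\end{algorithm}

The cost of these algorithms is counted in operations on real numbers. Elementary functions and Gaussian draws have unit cost, and an eigendecomposition has cubic cost. We do not carry out a rounding-error analysis.

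\section{Theory}\label{sec:theory}

We first list the assumptions. We then treat estimation without limits on computation, and finally estimation in polynomial time.

\subsection{Assumptions}

\begin{assumption}\label{as:model}
The observations are independent copies of $(X,Y)$ from \eqref{eq:model}, where $X\ne0$ is independent of $\beta$, and $\|\beta\|\le R$ for a known $R$.
\end{assumption}

\begin{assumption}\label{as:lower}
The vector $\pm X/\|X\|$, with an independent uniform sign, has a density $f$ relative to $\sigma$, and $f\ge\tau_0>0$.
\end{assumption}

These conditions follow from Assumptions 4.1--4.3 of \citet{LYH25}. The instances in our lower bound have symmetric designs and satisfy those assumptions as well. The positive result needs one more condition.

\begin{assumption}\label{as:upper}
In addition $f\le\tau_1$, and the ratio $\kappa=\tau_1/\tau_0$ is known.
\end{assumption}

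Assumptions~\ref{as:lower} and \ref{as:upper} hold if the density of $X$ lies between $\tau_0$ and $\tau_1$ times a spherically symmetric density. With an intercept, $X=(1,Z)$, they hold if the density of $Z$ lies between $\tau_0$ and $\tau_1$ times the standard multivariate Cauchy density.

The lower bound rests on the problem $\mathrm{LWE}(k,q,\alpha)$ of \citet{Reg09}. A secret $s$ is drawn uniformly from $\Z_q^k$. One receives independent pairs $(a,u)$, with $a$ uniform on $\Z_q^k$, and must decide between two cases:
\[
u=\ip as/q+\alpha g~~(\mathrm{mod}~1)\text{ with }g\sim N(0,1),\qquad\text{or}\qquad u\text{ is uniform on }[0,1)\text{ and independent of }a.
\]
The advantage of a test is the difference between its acceptance probabilities in the two cases.

\begin{assumption}\label{as:lwe}
For every fixed integer $j\ge1$, no randomized polynomial-time algorithm solves $\mathrm{LWE}(k,k^{j+1},k^{-j})$ with inverse-polynomial advantage for all large $k$.
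\end{assumption}

This is a standard assumption in cryptography. If it failed, a polynomial-time quantum algorithm would approximate the length of the shortest vector of every lattice within a polynomial factor \citep{Reg09,PRS17}. Here and in Theorem~\ref{thm:lower}, algorithms are ordinary randomized algorithms that read real inputs to finite precision.

\subsection{Estimation}

A routine covering argument shows that the lower bound on $f$ is all that is needed statistically.

\begin{proposition}\label{prop:info}
Under Assumptions~\ref{as:model} and \ref{as:lower}, for each $\epsilon\in(0,1)$ there is a minimum-distance estimator, computed by exhaustive search, that has accuracy $\epsilon$ whenever $n\ge d\{2/(\tau_0\epsilon)\}^{C}$.
\end{proposition}

\subsection{Computation}

We begin with the guarantee for Algorithm~\ref{alg:cf}.

\begin{proposition}\label{prop:cf}
Under Assumptions~\ref{as:model}--\ref{as:upper} with $R=1$, Algorithm~\ref{alg:cf} uses at most $(d\ell)^{C\log2\kappa}$ observations and operations. Its output satisfies $\E\|\hat g-T_\ell\|^2\le1/\ell$.
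\end{proposition}

The first main result follows from it.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:model}--\ref{as:upper}, for every $d\ge2$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg:sliced} has accuracy $\epsilon$. It uses at most $(d/\epsilon)^{C\log2\kappa}$ observations and operations.
\end{theorem}

The second main result shows that Assumption~\ref{as:upper} cannot be dropped unless LWE is easy.

\begin{theorem}\label{thm:lower}
Fix $\tau_0\in(0,1)$, let $k$ be large enough in terms of $\tau_0$, and put $d=k^2+1$. Suppose that a sliced estimator uses $n\le e^k$ observations, runs in time $\mathcal T\ge n$, and has accuracy $d^{-8}$ in every $d$-dimensional model satisfying Assumptions~\ref{as:model} and \ref{as:lower}. Then, for all $2\le q\le2^{k/2}$ and $0<\alpha\le1/(nd^2)$, the problem $\mathrm{LWE}(k,q,\alpha)$ can be solved with advantage $1/(3d)$ in time polynomial in $\mathcal T$ and $d$.

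Consequently, under Assumption~\ref{as:lwe}, no sliced estimator attains accuracy $\epsilon$ in time polynomial in $d$ and $1/\epsilon$ over all models satisfying Assumptions~\ref{as:model} and \ref{as:lower}.
\end{theorem}

The proof constructs two coefficient laws whose projections differ by an oscillating term. The design mixes uniform directions with directions near a hidden lattice, and along the latter the oscillation has the opposite sign. An efficient algorithm cannot tell the two kinds of direction apart, and the oscillations cancel in their mixture.

\begin{remark}
If $f$ can be evaluated, retaining each observation with probability $\tau_0/f$ produces a uniform design. Theorem~\ref{thm:upper} with $\kappa=1$ then gives expected cost $(d/\epsilon)^C/\tau_0$. The barrier in Theorem~\ref{thm:lower} thus requires both that $f$ be unknown and that it have no constant upper bound.
\end{remark}

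\begin{remark}
Suppose that, for some $\eta\in(0,1)$, advantage $1/(3d)$ in LWE with $\alpha=2^{-k^\eta}$ and $q=\lceil k/\alpha\rceil$ requires time $2^{k^\eta}$. Then Theorem~\ref{thm:lower} gives $\mathcal T\ge\exp(cd^{\eta/2})$ for large $d=k^2+1$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} is polynomial for each fixed $\kappa$, but its exponent is large and we make no claim of practicality. We do not know whether the cost can be made polynomial in $d$, $1/\epsilon$ and $\kappa$ jointly. Also, the measures $\hat\mu^v$ need not be the projections of a single measure on $\R^d$. Theorem~\ref{thm:lower} applies whether or not they are.
\end{remark}

\section{Application to mixtures of linear regressions}\label{sec:mixture}

A sliced estimator can be evaluated at directions of our choice, including directions much closer to each other than the observed ones. When $\mu$ is discrete, nearby directions usually put its atoms in the same order, so the atoms can be read off from quantiles. The use of nearby projections to match mixture components is due to \citet{KMV10}.

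\begin{theorem}\label{thm:mixture}
Suppose that Assumptions~\ref{as:model}--\ref{as:upper} hold and that $\mu$ has at most $K$ support points. Given $K$ and $\epsilon\in(0,1)$, one can compute a finitely supported probability measure $\hat\mu$ on the ball of radius $R$ in $\R^d$ such that
\[
\E\,W_2^2(\hat\mu,\mu)\le\epsilon^2R^2,
\]
using at most $(dK/\epsilon)^{C\log2\kappa}$ observations and operations.
\end{theorem}

For standard Gaussian covariates, \citet{CQW27} recover the atoms exactly in time polynomial in $d$, $K$ and the inverse of the smallest weight. Theorem~\ref{thm:mixture} gives approximate recovery for every unknown design whose density is within a constant factor of the Gaussian one.

\appendix

\section{Proofs}

\subsection{Proofs of results concerning estimation}

For probability measures $\lambda,\lambda'$ on $[-1,1]$ with distribution functions $F_\lambda,F_{\lambda'}$, we will use
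\begin{align}\label{eq:cramer}
W_2^4(\lambda,\lambda')\le4W_1^2(\lambda,\lambda')\le8\int(F_\lambda-F_{\lambda'})^2\dd y .
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Write $(\tilde X,\tilde Y)=(X,Y)/\|X\|$. Let $\mathcal M$ consist of the empirical measures of $K$ points taken from a $(1/K)$-net of the unit ball, so that $\log|\mathcal M|\le Kd\log3K$. Put
\[
\Delta(\lambda)=\E\int(F_{\lambda^{\tilde X}}-F_{\mu^{\tilde X}})^2\dd y .
\]
Drawing $K$ points from $\mu$ and moving them to the net shows that $\min_{\mathcal M}\Delta\le3/K$. Let $\hat\mu$ minimize
\[
\frac1n\sum_{i=1}^n\int_{-1}^1\big\{F_{\lambda^{\tilde X_i}}(y)-1(\tilde Y_i\le y)\big\}^2\dd y
\]
over $\lambda\in\mathcal M$. The summands lie in $[0,2]$, and their mean is $\Delta(\lambda)$ plus a constant. Hoeffding's maximal inequality gives $\E\Delta(\hat\mu)\le3/K+C\{Kd\log(3K)/n\}^{1/2}$. The integral in $\Delta$ is an even function of $\tilde X$. Hence \eqref{eq:cramer} and Assumption~\ref{as:lower} give $\{\E\,SW_2^2(\hat\mu,\mu)\}^2\le8\E\Delta(\hat\mu)/\tau_0$. Take $K=\lceil48/(\tau_0\epsilon^4)\rceil$.
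\end{proof}

\subsection{Proofs of results concerning the algorithms}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Write $\Phi_b=\phi_b^{\otimes L}$.

\step1 Let $\rho=\int\Phi_b\Phi_b^*\dd\mu(b)$, an operator on $\cH^{\otimes L}$. In the Hilbert--Schmidt norm,
\[
\delta^2=\|Q_L\rho Q_L\|_{\rm HS}^2\le\|Q_L\rho\|_{\rm HS}^2
=\iint\ip{Q_L\Phi_b}{\Phi_{b'}}\,\overline{\ip{\Phi_b}{\Phi_{b'}}}\dd\mu(b)\dd\mu(b').
\]
Since $\ip{\Phi_b}{\Phi_{b'}}$ is real, the last integral equals $\|(Q_L\otimes I_L)T_{2L}\|^2$. This proves (i).

\step2 Let $N_l$, $E^\perp$ and $\Pi$ be the orthogonal projections onto $\cN_l$, $\cE^\perp$ and $\cW$. For each $l$,
\[
P_{l-1}\otimes I_1=P_l+N_l+P_{l-1}\otimes E^\perp .
\]
Telescoping, and then using \eqref{eq:enlarge}, we obtain
\begin{align}
Q_L&=\sum_{l=1}^LN_l\otimes I_{L-l}+\sum_{l=1}^LP_{l-1}\otimes E^\perp\otimes I_{L-l},\label{eq:Q}\\
I_L-\Pi&=\sum_{l=1}^LN_l\otimes Q_{L-l}+\sum_{l=1}^LP_{l-1}\otimes E^\perp\otimes I_{L-l}.\label{eq:Pi}
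\end{align}
In each line the summands are mutually orthogonal projections. Taylor's theorem gives
\begin{align}\label{eq:taylor}
\|E^\perp\phi_b\|^2\le\frac{1}{(r!)^2}\int|h\ip bg|^{2r}\dd\gamma(g)\le\frac{(2r-1)!!}{(r!)^2}h^{2r}\le h^{2r}.
\end{align}
Put $T=T_{4L}$. By \eqref{eq:Pi}, \eqref{eq:taylor} and Minkowski's inequality,
\begin{align}\label{eq:split}
\|\{(I_L-\Pi)\otimes I_{3L}\}T\|^2\le\sum_{l=1}^L\|(N_l\otimes Q_{L-l}\otimes I_{3L})T\|^2+Lh^{2r}.
\end{align}

\step3 The chain is nested, so $\cV_L\subset\cV_{L-l}\otimes\cH^{\otimes l}$. Equivalently, $Q_{L-l}\otimes I_l\preceq Q_L$. Since $T$ is invariant under permutations of its factors,
\[
\|(N_l\otimes Q_{L-l}\otimes I_{3L})T\|\le\|(N_l\otimes Q_L\otimes I_{3L-l})T\|
=\|(N_l\otimes I_{L-l}\otimes Q_L\otimes I_{2L})T\| .
\]
In the last expression $Q_L$ acts on the same factors for every $l$. By \eqref{eq:Q}, the sum in \eqref{eq:split} is therefore at most
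\[
\|(Q_L\otimes Q_L\otimes I_{2L})T\|^2
=\iint\ip{Q_L\Phi_b}{\Phi_{b'}}^2\ip{\Phi_b}{\Phi_{b'}}^2\dd\mu(b)\dd\mu(b')\le\delta^2 .
\]
Finally, $I_{4L}-\Pi^{\otimes4}$ is dominated by the sum of the four projections that apply $I_L-\Pi$ to one block of $L$ factors. By symmetry each contributes at most $\delta^2+Lh^{2r}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cf}]
Put $\omega=\ell^{1-r/2}$. We have $h\le\ell^{-1/4}$, $4L\le\ell$ and $\dim\cE\le D$. Hence $\dim\cW\le D+LD^3\le\ell D^3$ and $p/m\le1/D$. It follows that
\[
\max\big\{4Lh^{2r},~p/m,~\sqrt{p/m},~4L/\sqrt D\big\}\le\omega .
\]
In Steps 1--3 we fix one round and condition on the earlier ones. Let $\delta$ be the current defect and $T=T_{4L}$. Let $T_*=w_*^\top u$ be the projection of $T$ onto $\cW^{\otimes4}$. Then $|T|\le1$ pointwise and $\|w_*\|\le1$. By Proposition~\ref{prop:tangent}(ii), $\|T-T_*\|^2\le4\delta^2+\omega$.

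\step1 We analyze the regression. Put $\lambda=(pm)^{-1/2}$ and $z_i=w_i^\top u$. With all functions evaluated at $G^{(i)}$,
\[
\|w_{i+1}-w_*\|^2\le\|w_i-w_*\|^2-2\lambda\operatorname{Re}\big\{\overline{(g_i-y_i)}(z_i-T_*)\big\}+4\lambda^2\|u(G^{(i)})\|^2 .
\]
By \eqref{eq:regression}, we may replace $y_i$ by $T$ when taking expectations. The point $g_i$ is the projection of $z_i$ onto the unit disc, which contains $T$. So $\operatorname{Re}\{\overline{(g_i-T)}(z_i-T)\}\ge|g_i-T|^2$, and hence
\[
2\operatorname{Re}\big\{\overline{(g_i-T)}(z_i-T_*)\big\}\ge|g_i-T|^2-|T-T_*|^2 .
\]
Take expectations and sum over $i$. Since $G^{(i)}$ is independent of $w_i$, \eqref{eq:ratio} gives
\[
\frac{\tau_0}m\sum_{i=1}^m\E\|g_i-T\|^2\le\tau_1\|T-T_*\|^2+\frac1{\lambda m}+4\lambda\tau_1p .
\]
As $\tau_1\ge1$, convexity yields
\begin{align}\label{eq:ghat}
\E\|\hat g-T\|^2\le\kappa\big(\|T-T_*\|^2+5\sqrt{p/m}\big)\le\kappa(4\delta^2+6\omega).
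\end{align}

\step2 Given $\hat g$, the function $\hat w^\top u$ is an unbiased estimate of the projection of $\hat g$ onto $\cW^{\otimes4}$. Its total variance is at most $p/m$, because $|\hat g|\le1$. Rescaling into the unit ball cannot increase the distance to $T$. Therefore
\begin{align}\label{eq:That}
\E\|\hat T-T\|^2\le p/m+\E\|\hat g-T\|^2+\|T-T_*\|^2\le8\kappa(\delta^2+\omega).
\end{align}

\step3 We next analyze the compression. Let $S_l=(P'_{l-1}\otimes I)\hat T-(P'_l\otimes I)\hat T$. View $S_l$ as a matrix between the first $l$ factors and the others. Its operator norm is the $(D+1)$st singular value of a matrix of Frobenius norm at most one, so it is at most $D^{-1/2}$. Across the same cut, $T$ is an average of products of two unit vectors. Hence $|\ip{S_l}T|\le D^{-1/2}$.

Put $Q=Q'_{2L}\otimes I_{2L}$, so that $Q\hat T=\sum_{l\le2L}S_l$. Then
\[
\|\hat T-T\|^2\ge\|Q\hat T-QT\|^2\ge\|QT\|^2-2|\ip{Q\hat T}{T}|\ge\|QT\|^2-4L/\sqrt D .
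\]
By Proposition~\ref{prop:tangent}(i), the defect $\delta'$ of the new chain is at most $\|QT\|$. With \eqref{eq:That} this gives $\E\delta'^2\le8\kappa\delta^2+9\kappa\omega$, and so
\begin{align}\label{eq:recursion}
\E\delta'^2+2\omega\le8\kappa(\delta^2+2\omega).
\end{align}

\step4 The initial chain has $\delta^2\le\omega$ by \eqref{eq:taylor}. The last regression takes place after $\log_2\ell-2$ doublings. By \eqref{eq:recursion}, \eqref{eq:ghat} and the choice of $r$,
\[
\E\|\hat g-T_\ell\|^2\le4\kappa\cdot3\omega\,(8\kappa)^{\log_2\ell-2}\le\ell^{\log_2(8\kappa)+1-r/2}\le1/\ell .
\]

\step5 It remains to bound the cost. Use the normalized Hermite basis of $\cE$. Store orthonormal bases of $\cV_l$ and $\cN_l$ through their coordinates in $\cV_{l-1}\otimes\cE$, a space of dimension at most $D^2$. These basis functions can be evaluated at a point by recursion on $l$. Each is a tensor train with ranks at most $D$, and so is each $u_j$, being a tensor product of them. Thus $\hat T$ is an explicit tensor train with ranks at most $pD$.

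The compression needs only the Gram matrix of the rows of the matrix in question, which has order at most $D^2$. Its entries are contractions of tensor trains of length at most $\ell$. They are computed one factor at a time in $(\ell pD)^C$ operations \citep{Ose11}. The total cost is at most $m^C$, which has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every scale used in Algorithm~\ref{alg:sliced} satisfies $t\le M\le\ell^{1/4}$. The cost bound therefore follows from Proposition~\ref{prop:cf}.

For a probability measure $\lambda$ on $[-1,1]$, write $\lambda[j]=\int e^{\ii jay}\dd\lambda(y)$. Apply Parseval's identity to $F_\lambda-F_{\lambda'}$ on $[-\pi/a,\pi/a]$, an interval of length between $4$ and $16$. This function vanishes on at least half of the interval, so its constant Fourier term carries at most half of its squared norm. Integrating the other coefficients by parts and using \eqref{eq:cramer}, we get
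\[
W_2^4(\lambda,\lambda')\le C\sum_{j=1}^Mj^{-2}\big|\lambda[j]-\lambda'[j]\big|^2+C/M .
\]
Moving $\mu^v$ to the grid changes each $\mu^v[j]/j$ by at most $C/M$. The near-minimality of $\hat\mu^v$ and the triangle inequality then give
\[
W_2^4(\hat\mu^v,\mu^v)\le C\sum_{j=1}^Mj^{-2}\big|\hat g_j(G)-\mu^v[j]\big|^2+C/M .
\]
In the $j$th run, $T_\ell(G)=\mu^v[j]$. The event on which $\varrho$ is conditioned has probability at least $c$. So when $v\sim\sigma$, the density of $G$ relative to $\gamma^\ell$ is at most $1/c$. Proposition~\ref{prop:cf} now gives $\E\int W_2^4(\hat\mu^v,\mu^v)\dd\sigma(v)\le C/M$. This is at most $\epsilon^4$ for large $C_0$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Increasing $\tau_0$ if necessary, we may assume it is rational. Put $N=k^2=d-1$. A quantity is called \emph{negligible} if it is at most $e^{-cN}$ for large $N$. Let $A$ be uniform on $\Z_q^{N\times k}$, and let $\theta$ be an independent uniform sign. Let $\nu$ be the uniform law on $\{0,1\}^N$, and $\nu_A$ the uniform law on $\{b\in\{0,1\}^N:A^\top b\equiv0\pmod q\}$. We build an RCM for each $(A,\theta)$.

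\step1 We define the coefficients. Let $\psi$ be the normal density with mean zero and standard deviation $N^5$, and put $\chi(y)=\psi(y)\sin2\pi y$. For $|j|\le N$, put
\[
p_j=4^{-N}\binom{2N}{N+j},\qquad s_j=(-1)^j~\text{ if }j\ne0,\qquad s_0=1-\tau_0 .
\]
Draw $J$ with $\mathbb P(J=j)=p_j$. Given $J$, draw $U$ with density $\psi+\theta s_J\chi$. Independently draw $B\sim\nu_A$ and a standard Gaussian $\xi\in\R^N$, and set $\beta=(U,\,NJB+\xi/N)$. For $X=(1,Z/N)$ the response is
\begin{align}\label{eq:Y}
Y=U+J\ip BZ+N^{-2}\ip\xi Z .
\end{align}
The event $\|\beta\|>N^6$ has negligible probability. On this event we replace $\beta$ by $0$, so that Assumption~\ref{as:model} holds with $R=N^6$. The replacement changes every law below by a negligible amount in total variation, even for $n\le e^{\sqrt N}$ observations, and we ignore it in the formulas.

\step2 We define the design. Let $\cC$ be the law of $NG/G_0$, where $(G_0,G)$ is standard Gaussian in $\R^{1+N}$. The \emph{lift} of $u\in[0,1)^N$ is the following random vector $Z$. Draw $G_0\sim N(0,1)$. Draw each $Z_i$ independently from $u_i+\Z$, with probabilities proportional to the $N(0,N^2/G_0^2)$ density. If $\|Z\|>N^3$, keep the length of $Z$ and replace its direction by a fresh uniform one.

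If $u$ is uniform, its lift is within negligible total variation distance of $\cC$. Indeed, $|G_0|\le\sqrt N$ except with negligible probability. A normal variable of variance at least $N$, reduced modulo one, is negligibly far from uniform. Moreover, $\cC$ is rotation invariant.

Let $\cC_A$ be the law, given $A$, of the lift of
\begin{align}\label{eq:lwe}
u=Aa/q+\alpha g~~(\mathrm{mod}~1),\qquad a\text{ uniform on }\Z_q^k,\quad g\text{ standard Gaussian in }\R^N.
\end{align}
It is absolutely continuous. Draw $Z\sim\tau_0\cC+(1-\tau_0)\cC_A$ independently of $\beta$, and report $\pm(X,Y)/\|X\|$ with a random sign. When $Z\sim\cC$, the reported covariate is uniform on the sphere. So Assumption~\ref{as:lower} holds.

\step3 We describe the conditional law of $Y$. Let $\Gamma_z$ denote convolution with $N(0,\|z\|^2/N^4)$. For a law $\lambda$ on $\{0,1\}^N$, define the following functions on $\R$, which depend on $z$:
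\begin{gather*}
\Psi_\lambda=\Gamma_z\sum_jp_j\int\psi(\cdot-j\ip bz)\dd\lambda(b),\\
H_\lambda=\Gamma_z\sum_jp_js_j\int\chi(\cdot-j\ip bz)\dd\lambda(b),\qquad H=p_0\Gamma_z\chi .
\end{gather*}
Given $Z=z$, the density of $Y$ is $\Psi_{\nu_A}+\theta H_{\nu_A}$. We claim that, with expectations over $A$ and $Z$,
\begin{align}
\E\big\{\|\Psi_{\nu_A}-\Psi_\nu\|_{L^1}+\|H_{\nu_A}-(1-\tau_0)H\|_{L^1}\big\}&\le e^{-cN}&&\text{if }Z\sim\cC,\label{eq:typical}\\
\E\big\{\|\Psi_{\nu_A}-\Psi_\nu\|_{L^1}+\|H_{\nu_A}+\tau_0H\|_{L^1}\big\}&\le e^{-cN}+2\pi N^{3/2}\alpha&&\text{if }Z\sim\cC_A.\label{eq:hidden}
\end{align}
Note that $\Psi_\nu$ and $H$ do not involve $A$. The claim follows from four observations.

\smallskip
(a) \emph{Directions independent of $A$.} Fix a unit vector $e$. Let $\Delta_A(e)$ be the $L^1$ distance between the densities of $\ip Be+N^{-3}g_0$ under $B\sim\nu_A$ and under $B\sim\nu$, where $g_0\sim N(0,1)$. For fixed $B=b$, the squared norm of this density in $L^2((1+y^2)\dd y)$ is at most $N^3(N+2)$. That norm dominates the $L^1$ norm up to a constant. By Lemma~\ref{lem:hash}, $\E\Delta_A(e)$ is negligible.

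Let $z=\|z\|e$ and $|j|\le N$. The law of $j\ip Bz+N^{-2}\|z\|g_0$ arises from that of $\ip Be+N^{-3}g_0$ by scaling and adding independent noise. Since $\psi$ and $\chi$ have $L^1$ norm at most one, both $\|\Psi_{\nu_A}-\Psi_\nu\|_{L^1}$ and $\|H_{\nu_A}-H_\nu\|_{L^1}$ are at most $\Delta_A(e)$, whatever the length of $z$.

\smallskip
(b) \emph{The event $\|Z\|>N^3$.} Let $U_0\sim\psi$. Given the sum of $U_0$ and an independent $N(0,\|z\|^2/N^4)$ variable, $U_0$ is normal with variance at least $N^2/2$. Taking the conditional expectation of $e^{2\pi\ii U_0}$ gives $\|\Gamma_z\chi\|_{L^1}\le e^{-\pi^2N^2}$. So $H_{\nu_A}$ and $H$ have negligible norm. On this event, under both $\cC$ and $\cC_A$, the direction of $Z$ is independent of $A$. Together with (a), this shows that the event contributes negligibly to \eqref{eq:typical} and \eqref{eq:hidden}.

\smallskip
(c) \emph{The event $\|Z\|\le N^3$ under $\cC$.} By (a), it suffices to bound $H_\nu-(1-\tau_0)H$, which consists of the terms with $j\ne0$. For such $j$, the integral in $H_\nu$ is the imaginary part of
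\[
\zeta_j(y)=\int\psi(y-j\ip bZ)\,e^{2\pi\ii(y-j\ip bZ)}\dd\nu(b).
\]
By Plancherel's theorem,
\[
\|\zeta_j\|_{L^2}^2=\frac1{2\pi}\int e^{-N^{10}(t-2\pi)^2}\prod_{i=1}^N\cos^2(tjZ_i/2)\dd t .
\]
Given $G_0$, the $Z_i$ are independent. If $t\ge\pi$ and $|G_0|\le N$, each squared cosine has conditional mean at most $(1+e^{-\pi^2/2})/2<3/4$. The remaining values of $t$ and $G_0$ contribute negligibly, so $\E\|\zeta_j\|_{L^2}^2$ is negligible. When $\|Z\|\le N^3$ we have $|j\ip bZ|\le N^{9/2}$, and the integral of $|\zeta_j|$ outside $[-N^6,N^6]$ is negligible. The Cauchy--Schwarz inequality on this interval completes the proof of \eqref{eq:typical}.

\smallskip
(d) \emph{The event $\|Z\|\le N^3$ under $\cC_A$.} Here $Z$ depends on $A$, so we need a bound that is uniform in $z$. Let $\xi'$ be standard Gaussian in $\R^N$. If $\|z\|\le N^3$, then $j^2N\|z\|^2\le N^{10}$. So $\psi(\cdot-j\ip bz)$ is the density of $j\ip{b+\sqrt N\xi'}z$ plus independent normal noise. Hence, for all such $z$, the norm $\|\Psi_{\nu_A}-\Psi_\nu\|_{L^1}$ is at most the $L^1$ distance between the densities of $B+\sqrt N\xi'$ under $\nu_A$ and $\nu$. Relative to the law of $\sqrt N\xi'$, the density of $b+\sqrt N\xi'$ has squared $L^2$ norm $e^{\|b\|^2/N}\le3$. By Lemma~\ref{lem:hash}, the expected distance is negligible.

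Now let $b$ lie in the support of $\nu_A$, and put $x=\ip bZ$. Then $|x|\le N^{7/2}$. By \eqref{eq:lwe}, $x\equiv\alpha\ip bg\pmod1$. Replacing $\sin2\pi(y-jx)$ by $\sin2\pi y$ in $H_{\nu_A}$ therefore costs at most $2\pi N^{3/2}\alpha$ in expected $L^1$ norm. After the replacement, the sum over $j$ equals
\[
\sin(2\pi y)\sum_j(-1)^jp_j\psi(y-jx)-\tau_0p_0\chi(y).
\]
Up to sign, the alternating sum is $4^{-N}$ times a difference of $\psi$ of order $2N$ and step $x$. The Hermite formula for the derivatives of $\psi$ gives $\|\psi^{(2N)}\|_{L^1}\le N^{-10N}\sqrt{(2N)!}$. So the alternating sum has $L^1$ norm at most
\[
4^{-N}|x|^{2N}\|\psi^{(2N)}\|_{L^1}\le\{x^2/(2N^9)\}^N\le2^{-N}.
\]
Averaging over $b$ and applying $\Gamma_Z$ proves \eqref{eq:hidden}.

\step4 An accurate estimator reveals $\theta$. Run it on data from the model $(A,\theta)$ and a fresh direction $V=(V_1,V')\sim\sigma$, where $V_1\in\R$. Compute
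\[
S=\int\sin(2\pi y/V_1)\dd\hat\mu^V(y).
\]
The vector $Z=NV'/V_1$ has law $\cC$, and $\mu^V$ is the conditional law of $V_1Y$ for $Y$ in \eqref{eq:Y}. With probability $1-o(1)$, all of the following hold:
\begin{itemize}
\item $|V_1|\ge N^{-3/4}$, and so $\|Z\|\le N^{7/4}$;
\item $W_2(\hat\mu^V,\mu^V)\le N^{1/4}d^{-8}R\le N^{-7/4}$, by Markov's inequality;
\item the sum inside the expectation in \eqref{eq:typical} is at most $1/N$.
\end{itemize}
On this event the integrand in $S$ is $2\pi N^{3/4}$-Lipschitz. Since $\Psi_\nu$ is even,
\[
S=\theta(1-\tau_0)p_0\,e^{-2\pi^2\|Z\|^2/N^4}\int\psi(y)\sin^2(2\pi y)\dd y+O(1/N).
\]
The exponential tends to one, the integral tends to $1/2$, and $p_0\ge1/(2\sqrt N)$. Thus $S$ has sign $\theta$ with probability $1-o(1)$.

\step5 We now give the reduction. For $|s|\le1$, one can sample efficiently from $\Psi_\nu+sH$ without knowing $A$. To do so, use \eqref{eq:Y} with $B\sim\nu$, drawing $U$ from $\psi+s\chi$ if $J=0$ and from $\psi$ otherwise. The lift is also efficient, as it requires only one-dimensional discrete Gaussian sampling. Real variables are generated to as many digits as the estimator reads, with negligible error.

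Suppose we receive $u_1,\dots,u_n\in[0,1)^N$. They are either uniform, or drawn from \eqref{eq:lwe} with a common random $A$. Draw a sign $\theta$, and create the $i$th observation as follows.
\begin{itemize}
\item With probability $\tau_0$, draw $Z\sim\cC$ and then $Y\sim\Psi_\nu+\theta(1-\tau_0)H$.
\item Otherwise, let $Z$ be the lift of $u_i$ and draw $Y\sim\Psi_\nu-\theta\tau_0H$.
\end{itemize}
Normalize the observations as in Step 2, compute $S$, and accept if $S$ has sign $\theta$.

Suppose the $u_i$ follow \eqref{eq:lwe}. By \eqref{eq:typical} and \eqref{eq:hidden}, the joint law of $A$, $\theta$ and the data is within total variation distance $n(e^{-cN}+2\pi N^{3/2}\alpha)=o(1)$ of the law in Step 4. We then accept with probability $1-o(1)$.

Suppose instead that the $u_i$ are uniform. By Step 2, up to total variation distance $o(1)$, each $Z$ has law $\cC$ in both branches. The conditional density of $Y$ is then
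\[
\tau_0\{\Psi_\nu+\theta(1-\tau_0)H\}+(1-\tau_0)\{\Psi_\nu-\theta\tau_0H\}=\Psi_\nu .
\]
This does not depend on $\theta$, so we accept with probability at most $1/2+o(1)$.

Each coordinate of \eqref{eq:lwe} is an LWE sample whose secret is the corresponding row of $A$. Given $n$ pairs from one LWE instance, choose a coordinate uniformly at random and place their second components there. Fill the earlier coordinates using the same vectors $a$ and secrets of our own, and fill the later ones uniformly. The acceptance probabilities telescope, so the advantage is at least $\{1/2-o(1)\}/N\ge1/(3d)$.

Finally, suppose an estimator runs in time polynomial in $d$ and $1/\epsilon$. At $\epsilon=d^{-8}$, both $n$ and $\mathcal T$ are polynomial in $k$. For a large enough fixed $j$ and all large $k$, the choices $\alpha=k^{-j}$ and $q=k^{j+1}$ satisfy the conditions of the theorem. This contradicts Assumption~\ref{as:lwe}.
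\end{proof}

\subsection{Proof of the result concerning mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Put $\vartheta=\epsilon^2/(8dK^2)$ and $\eta=\epsilon\sin\vartheta/(2d)$. Draw a uniformly random orthonormal basis $U_1,\dots,U_d$. Set $V_1=U_1$ and $V_i=U_1\cos\vartheta+U_i\sin\vartheta$ for $i\ge2$. Each $V_i$ has law $\sigma$, and solving for the $U_i$ shows that
\begin{align}\label{eq:frame}
\|z\|^2\le\frac{2d}{\sin^2\vartheta}\sum_{i=1}^d\ip z{V_i}^2\qquad(z\in\R^d).
\end{align}
Run Algorithm~\ref{alg:sliced} with accuracy $\eta$ at each $V_i$. For $u\in(0,1)$, let $\hat b(u)$ be the vector for which $\ip{\hat b(u)}{V_i}$ is the $u$-quantile of $\hat\mu^{V_i}$ for every $i$. This is a step function with at most $d(2M+1)$ steps. Project its values onto the unit ball, and let $\hat\mu$ be the resulting image of Lebesgue measure on $(0,1)$.

Two distinct atoms are tied, or ordered differently by $V_1$ and $V_i$, with probability $\vartheta/\pi$. So outside an event of probability $dK^2\vartheta$, all $d$ directions put the atoms in the same strict order. List the atoms in this order on consecutive subintervals of $(0,1)$ whose lengths are their weights. This gives a map $b(u)$ with law $\mu$ such that $\ip{b(u)}{V_i}$ is the quantile function of $\mu^{V_i}$ for every $i$. On the line, $W_2$ is the $L^2$ distance between quantile functions. Hence, by \eqref{eq:frame},
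\[
W_2^2(\hat\mu,\mu)\le\int_0^1\|\hat b(u)-b(u)\|^2\dd u\le\frac{2d}{\sin^2\vartheta}\sum_{i=1}^dW_2^2(\hat\mu^{V_i},\mu^{V_i}).
\]
On the exceptional event, $W_2^2(\hat\mu,\mu)\le4$. Therefore $\E W_2^2(\hat\mu,\mu)\le4dK^2\vartheta+2d^2\eta^2/\sin^2\vartheta=\epsilon^2$. The cost bound follows from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{An auxiliary lemma}

The following is a Hilbert-space form of the standard second-moment bound for pairwise independent hashing.

\begin{lemma}\label{lem:hash}
Let $N=k^2$ and $2\le q\le2^{k/2}$, and let $A$, $\nu$ and $\nu_A$ be as in the proof of Theorem~\ref{thm:lower}. If $F$ maps $\{0,1\}^N$ into the unit ball of a Hilbert space and does not depend on $A$, then
\[
\E\Big\|\int F\dd\nu_A-\int F\dd\nu\Big\|\le4\cdot2^{-N/4}.
\]
\end{lemma}

\begin{proof}
Let $\iota_b$ be the indicator of $A^\top b\equiv0\pmod q$. Two distinct nonzero vectors in $\{0,1\}^N$ form a matrix with a $2\times2$ minor equal to $\pm1$. So the $\iota_b$ with $b\ne0$ are pairwise independent, with mean $q^{-k}$. Put $\Lambda=2^Nq^{-k}\ge2^{N/2}$. Computing the variance and treating $b=0$ separately gives
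\[
\E\Big\|\Lambda^{-1}\sum_b\iota_bF(b)-\int F\dd\nu\Big\|\le\Lambda^{-1/2}+\Lambda^{-1}\le2\Lambda^{-1/2}.
\]
The distance from $\Lambda^{-1}\sum_b\iota_bF(b)$ to $\int F\dd\nu_A$ is at most $|\Lambda^{-1}\sum_b\iota_b-1|$. Its mean obeys the same bound, by the case $F\equiv1$.
\end{proof}

\end{document}
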